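\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Exact Tradeoff between Storage and Tail Latency in Large FCFS Storage Systems with General Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast a storage system with redundancy factor $d>1$ and load $\lambda<1$ can be. Files are independent, equally popular and $k$ chunks long. Requests are Poisson, and chunk read times are i.i.d.\ and positive, with an arbitrary distribution of mean one. A request may issue redundant reads, at most one per server, and aborting a read costs a time $c\in[0,\infty]$. We determine the optimal tail latency, for large $k$, over all first-come-first-served (FCFS) policies, that is, policies whose treatment of a request does not depend on later requests. It is a threshold $\tau^*$ given by a scalar integral equation. For a deadline below $\tau^*$, a constant fraction of requests is late, in systems of every size and under every storage code, including nonlinear codes that mix files. For a deadline above $\tau^*$, separate MDS codes and a local scheduling rule make the late fraction vanish as $k$, the ratio of servers to $k$, and the storage per server grow. If $c<\infty$, the mean latency asymptotically meets the deadline too. For exponential read times,
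\[
\tau^*=\frac{1}{\lambda d-1}\log\frac{d-1}{d(1-\lambda)}+\log\Big(1+\frac{\lambda\min(c,1)}{1-\lambda}\Big).
\]
For separately coded files, we also reduce the problem for arbitrary causal policies to a single queue. For such codes, FCFS loses nothing when reads are deterministic, or exponential with free aborts. No mean-field assumption is used.
\end{abstract}

\begin{IEEEkeywords}
Distributed Storage, Tail Latency, Erasure Codes, Redundant Requests, Converse Bounds
\end{IEEEkeywords}

\section{Introduction}

A data center that stores more than the bare size of its data has a choice of servers for each request, and it can use this choice to avoid long queues and slow reads. This paper determines how much speed a given amount of extra storage can buy.

We begin with an example in which the queues are empty. A file has $k$ chunks, and reading a chunk takes an exponential time of mean one. If exactly $k$ chunks are read, the request waits for the slowest one, which takes about $\log k$. Now encode the file with a $(dk,k)$ maximum distance separable (MDS) code and read all $dk$ chunks. By time $\tau$ a fraction close to $1-e^{-\tau}$ of them has arrived, and a fraction $1/d$ suffices. The latency is therefore close to $\log\frac{d}{d-1}$, however large $k$ is.

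Under load, the best design is much less clear. Redundant reads delay other requests, and aborting them takes time. A scheduler might gain by inspecting all the queues, and a designer might gain by choosing the placement carefully. The code might also mix different files, as batch codes do \cite{batch}, so that one stored chunk is useful to many files.

We show that for FCFS policies the optimum over all these choices is decided by one isolated server. Offer this server reads at rate $\lambda d$, each with deadline $\tau$. If it can complete more than a fraction $1/d$ of them on time, then a large network can serve almost every request within $\tau$. If the best it can do is less than $1/d$, then no network can.

\subsection{Related Work and Our Contribution}

The effect of coding on queueing delay has been studied in \cite{huang,joshi,mdsqueue}, mainly through bounds for particular policies; see the survey \cite{survey}. At network scale, Li, Ramamoorthy and Srikant \cite{lrs} compare coding with replication, and Ying, Srikant and Kang \cite{ysk} analyze batch sampling, both for exponential service.

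Our starting point is the paper of Ghosh and Ramchandran \cite{gr}. For integer $d$ and sub-exponential service, they bound the latency obtained by joining $k$ short queues. They use queue-length asymptotics that, for general service, rest on an asymptotic independence hypothesis \cite{blp}. They treat $1<d<2$ for exponential service only. They leave open the effects of redundant requests, of low redundancy under general service, and of cancellation costs.

Later, Duffy and Shneer \cite{ds} analyzed MDS-coded redundant requests with exponential service under an independence assumption. Shneer and Stolyar \cite{ss} proved asymptotic independence for a class of workload-based policies with fixed $k$. Weng and Wang \cite{ww} showed that limited probing gives delay $(1+o(1))\log k$ for $k$ exponential tasks. The closest optimality result that we know is due to Zubeldia \cite{zub}, who found the asymptotically optimal mean delay for shifted exponential service when any server can supply a coded piece of any job. That model has no storage constraint, and its queueing delay vanishes in the limit. Its optimal delay is the limit $d\to\infty$ of one of our formulas (Remark~\ref{rem:zub}).

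Our contributions are as follows.
\begin{itemize}
\item We prove a lower bound on tail latency for every storage code, FCFS policy and system size (Theorem~\ref{thm:conv}).
\item We match it in large systems with separate MDS codes (Theorem~\ref{thm:ach}). Thus, for FCFS policies, neither coding across files nor global queue information improves the limit. The result covers all real $d>1$, all $\lambda<1$, all abort costs and all positive read times of finite mean.
\item We evaluate the threshold explicitly for every distribution when reads cannot be aborted, and for shift plus exponential reads with any abort cost (Theorem~\ref{thm:explicit}).
\item For separately coded files, we extend the reduction to arbitrary causal policies (Theorem~\ref{thm:general}).
\end{itemize}

Several ingredients are borrowed. Replacing a constraint that couples many units by its average is Whittle's relaxation \cite{whittle}. Letting each unit follow a single-unit optimum, so that no attracting mean-field fixed point is needed, is in the spirit of \cite{hong}. Our integral equation is an average-reward optimality equation for workload-based admission control, a classical subject (see \cite{bb}). The step that we believe to be new combines this equation with an entropy inequality, through a random set of servers.

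\subsection{System Model}

There are $L$ servers and $I$ files. A chunk is an element of a finite field with at least $dk$ elements. Entropy $\mathsf H$ and mutual information $\mathsf I$ are measured in chunks. The files $A_1,\dots,A_I$ are independent, and each is a uniformly distributed string of $k$ chunks.

\begin{definition}
A \emph{storage code} with redundancy $d$ gives server $i$ an arbitrary function $Y_i$ of all the files, subject to
\[
\mathsf H(Y_i)\le M:=dkI/L .
\]
The code is \emph{separate} if each server holds at most $M$ chunks, each a function of a single file, and no two of them belong to the same file.
\end{definition}

Requests arrive at the times $t_1<t_2<\cdots$ of a Poisson process of rate $\lambda L/k$, where $0<\lambda<1$. Request $j$ asks for an independent uniform file $f_j$. A \emph{read} at server $i$ returns one chunk, which may be any function of $Y_i$ named by the scheduler. A request is complete when the chunks read for it determine its file. Scheduling decisions and read times do not depend on the contents of the files.

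A server performs one read at a time. Read times are independent copies of a random variable $X>0$ with $\E X=1$, distribution function $F$ and tail $\bar F=1-F$. (In \cite{gr} a read has mean $1/k$, so our latencies should be divided by $k$ for comparison.) A read that has not started can be skipped at no cost. Aborting a read in progress blocks the server for a time $c\in[0,\infty]$. A read with \emph{timeout} $\theta$ therefore occupies the server for
\[
B_\theta=\begin{cases}X,&X\le\theta,\\ \theta+c,&X>\theta.\end{cases}
\]
The set of timeouts is $\mathcal T=(0,\infty]$ if $c<\infty$, and $\mathcal T=\{\infty\}$ if $c=\infty$.

Fix a deadline $\tau>0$. A request is \emph{late} if it is not complete within $\tau$ of its arrival. Until its deadline, a request may use at most one read at each server. Let $\ell_t(\tau)$ be the expected number of late requests among those arriving in $[0,t]$, divided by $\lambda Lt/k$. The \emph{mean latency} is the upper limit, as $t\to\infty$, of their expected total latency, taken over all requests arriving in $[0,t]$ and normalized in the same way. Throughout, $\rho=\lambda d$.

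\subsection{FCFS Scheduling Policies}

Let $X_{ij}$ be the time that a read for request $j$ would take at server $i$. Let $\mathcal F_t$ be generated by the scheduler's private randomness and by $(t_j,f_j,(X_{ij})_i)$ for $t_j\le t$.

\begin{definition}\label{def:fcfs}
Under an \emph{FCFS policy}, server $i$ has an $\mathcal F_t$-adapted workload $w_i(t)\ge0$. It falls at unit rate while positive, and otherwise changes only by upward jumps. Put $w_{ij}=w_i(t_j-)$. Server $i$ either skips request $j$ or reads for it with a timeout $\theta_{ij}\in\mathcal T$. This choice may depend on $\mathcal F_{t_j-}$, $f_j$ and $(X_{i'j})_{i'\ne i}$. If $B_{ij}$ is the resulting occupation time (zero for a skip), then
\begin{enumerate}
\item $w_i(t_j)\ge w_{ij}+B_{ij}$, and
\item a read is completed on time only if $X_{ij}\le\theta_{ij}\wedge(\tau-w_{ij})$.
\end{enumerate}
\end{definition}

These conditions allow a server to idle or to append other work, such as retries for late requests. The class contains the $k$-split, least-loaded and batch-sampling policies of \cite{gr}, with or without redundant reads. It also contains flooding with cancellation on start or on completion. For flooding, $\theta_{ij}$ is the running time after which the read would be aborted if it never finished. The class excludes policies that change the treatment of a request because of a later request.

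\section{The Latency Threshold}

For $g>0$, define $v_g(y)=0$ for $y<0$, and for $y\ge0$ let
\begin{align}
v_g(y)&=\Big[\sup_{\theta\in\mathcal T}J_g(y,\theta)\Big]^+,\label{eq:v}\\
J_g(y,\theta)&=F(\theta\wedge y)-g\,\E B_\theta+\rho\int_0^y\PP(B_\theta>s)\,v_g(y-s)\,ds.\nonumber
\end{align}
One can think of $v_g(y)$ as the net value of a read that reaches the head of its queue with time $y$ left. It earns one unit if it finishes on time, and it pays for the server time that it uses. The equation is solved forward in $y$. Define
\begin{equation}\label{eq:tau}
\tau^*=\inf\{y: v_\lambda(y)\ge 1/d\},\qquad
\Theta(\tau)=\inf\{g>0:\rho\, v_g(\tau)\le g\}.
\end{equation}
Both depend only on $(\lambda,d,F,c)$. We will see that $\Theta(\tau)$ is the best rate of on-time completions for one FCFS server that is offered reads at rate $\rho$.

\begin{lemma}\label{lem:v}
Equation \eqref{eq:v} has a unique locally bounded measurable solution. It is nondecreasing and right-continuous in $y$, and $v_g(y)\le e^{\rho y}$. The threshold $\tau^*$ is finite. Moreover, $\Theta(\tau)<\lambda$ for $\tau<\tau^*$, and $\Theta(\tau)>\lambda$ for $\tau>\tau^*$.
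\end{lemma}

All proofs are in the Appendix.

\section{Optimal Tail Latency with General Service Time}

\subsection{A Lower Bound for All Codes}

\begin{theorem}\label{thm:conv}
For all $L,k,I$, every storage code with redundancy $d$, every FCFS policy and every $\tau>0$,
\[
\liminf_{t\to\infty}\ell_t(\tau)\ \ge\ 1-\frac{\Theta(\tau)}{\lambda}.
\]
The right side is positive for $\tau<\tau^*$.
\end{theorem}

\begin{remark}
Under a separate code, a server sees requests that it can help at rate at most $\rho$. Under a code that mixes files, it may be able to help every request, so there is no such arrival stream. The proof instead draws a random set $S$ of servers, independently of the requested file, and gives their contents to the request for free. The storage constraint limits the average information in $S$. The set is chosen so that chunks delivered from outside $S$ are paid for, in expectation, by the growth of a potential function of the workloads.
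\end{remark}

\begin{remark}\label{rem:multi}
If $c=\infty$, Theorem~\ref{thm:conv} also holds when a request may place several consecutive reads at one server, each decided without knowledge of its own duration.
\end{remark}

\subsection{A Matching Scheme with MDS Codes}

We say that a statement holds \emph{in all large systems} if it holds whenever $k$, $L/k$ and $M$ all exceed some constant. This includes the regime in \cite{gr} where $k$ is of order $\log L$ and $I$ is of order $L\log L$.

\begin{theorem}\label{thm:ach}
Let $\tau>\tau^*$ and $\epsilon>0$. In all large systems there are a separate MDS code with redundancy $d$ and an FCFS policy such that
\[
\limsup_{t\to\infty}\ell_t(\tau)\le\epsilon .
\]
If $c<\infty$, the policy can also be made to complete every request, with mean latency at most $\tau+\epsilon$.
\end{theorem}

\begin{remark}
The scheme sends each request to all servers that hold its file, and probes no queues. A server chooses its action from the age of the read and a local clock. The placement makes most pairs of servers share little traffic, and the servers empty their queues periodically at staggered times. These two features give the independence that the proof needs.
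\end{remark}

\section{Evaluation of the Threshold}

\subsection{Reads without Aborts, and Shift plus Exponential Reads}

Let $R_1,R_2,\dots$ be i.i.d.\ residual read times, with density $\bar F$ on $(0,\infty)$.

\begin{theorem}\label{thm:explicit}
Consider either of the following cases.
\begin{enumerate}
\item[(a)] $F$ is arbitrary and $c=\infty$. Put $\kappa=1$.
\item[(b)] $X$ is $x_0\in[0,1)$ plus an exponential variable of mean $1-x_0$, and $c$ is arbitrary. Put $\kappa=1-\lambda(1-x_0-c)^+$.
\end{enumerate}
Then $\tau^*$ is the least $\tau$ such that
\begin{equation}\label{eq:series}
\sum_{m=0}^\infty(\lambda d)^m\,\E\Big[\big(1-\lambda-\kappa\bar F(\tau-R_1-\dots-R_m)\big)^+\Big]\ \ge\ \frac1d .
\end{equation}
In case (a), the scheme of Theorem~\ref{thm:ach} may use the following rule between its periodic pauses, for any $g\in(\lambda,\Theta(\tau))$: start a read exactly when its probability of finishing on time is at least $g$.
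\end{theorem}

\begin{remark}\label{rem:zub}
As $d\to\infty$, the solution of \eqref{eq:series} tends to the point where the term $m=0$ becomes positive. In case (b) with $c=0$, this point is
\[
x_0+(1-x_0)\log\frac{1-\lambda(1-x_0)}{1-\lambda}.
\]
After a change of time unit, it is the value in \cite[Corollary 3.3]{zub}.
\end{remark}

\subsection{Special Case: Exponential Reads}

\begin{corollary}\label{cor:exp}
If $X$ is exponential, then
\[
\tau^*=\frac{1}{\lambda d-1}\log\frac{d-1}{d(1-\lambda)}+\log\Big(1+\frac{\lambda\min(c,1)}{1-\lambda}\Big),
\]
where the first term is read as $1/(d-1)$ when $\lambda d=1$.
\end{corollary}

The costs of limited storage and of cancellation thus add. The first term is the deadline at which an M/M/1 queue with arrival rate $\rho$ and bounded sojourn time \cite{barrer} completes a fraction $1/d$ of its customers. The second term does not depend on $d$, so more storage cannot remove it.

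For example, take $d=1.4$. At $\lambda=0.5$, the threshold is about $1.87$ with free aborts and $2.56$ without aborts. At $\lambda=0.9$ the two values are about $4.04$ and $6.34$.

\subsection{Gain over Split-and-Replicate Systems}

Suppose that $X$ is unbounded. A policy that selects exactly $k$ reads from the state of the queues is on time with probability at most $F(\tau)^k$. A split-and-replicate system with $d$ copies of each chunk is on time with probability at most $(1-\bar F(\tau)^d)^k$, even with flooding, because every chunk needs one fast copy. Both bounds tend to zero for fixed $\tau$. For exponential reads, both designs need a deadline of order at least $\log k$.

By Theorem~\ref{thm:ach}, an MDS code meets a constant deadline for every $d>1$. So once redundant reads are allowed, coding is faster than split-and-replicate by an unbounded factor. The small gap reported in \cite{gr} concerns policies without redundant reads.

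\section{Latency under General Scheduling Policies}

A \emph{causal policy} may serve reads in any order, idle, skip and abort, using everything observed so far in the system. It does not know future arrivals or the duration of an unfinished read.

A \emph{rule} is a randomized causal policy for one server that starts empty and is offered Poisson reads of rate $\rho$ during $[0,T]$. Let $K(T)$ be the number of these reads completed within $\tau$ of their arrival, and put
\[
\Theta^\circ(\tau)=\limsup_{T\to\infty}\ \frac1T\sup_{\text{rules}}\E K(T).
\]

\begin{theorem}\label{thm:general}
\begin{enumerate}
\item[(a)] Every separate code and causal policy satisfy $\liminf_t\ell_t(\tau)\ge1-\Theta^\circ(\tau)/\lambda$.
\item[(b)] If $\Theta^\circ(\tau)>\lambda$, the conclusions of Theorem~\ref{thm:ach} hold with a causal policy.
\item[(c)] We have $\Theta^\circ=\Theta$ if $X$ is deterministic, or if $X$ is exponential and $c=0$. In these cases $\tau^*$ is also the threshold for separate codes over all causal policies.
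\end{enumerate}
\end{theorem}

\section{Conclusion and Future Work}

For FCFS policies, $\tau^*$ is the infimum of the deadlines that a large storage system can meet for almost all requests, and separate MDS codes attain it. Three questions remain. First, our lower bounds cover arbitrary codes under FCFS policies, and separate codes under arbitrary causal policies. They do not cover arbitrary codes under arbitrary causal policies. Second, for $c<\infty$ we obtain mean latency at most $\tau^*+o(1)$, but we do not claim that this is the least possible mean, since a system may serve some requests faster at the expense of others. Third, the best rate of convergence in $k$ is open.

\appendices

\section{A Single Server}

\subsection{Proof of Lemma~\ref{lem:v}}

\emph{Existence and regularity.} Let $\Gamma$ be the operator on the right side of \eqref{eq:v}. It satisfies
\[
|\Gamma u-\Gamma u'|(y)\le\rho\int_0^y|u-u'|,
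\]
and it preserves the class of nonnegative nondecreasing functions bounded by $e^{\rho y}$. Picard iteration from zero therefore converges locally uniformly to a solution in this class. Gronwall's inequality gives uniqueness. For $y'>y\ge0$ and every $\theta$,
\begin{equation}\label{eq:mono}
0\le J_g(y',\theta)-J_g(y,\theta)\le F(y')-F(y)+\rho\int_y^{y'}v_g,
\end{equation}
so $v_g$ is right-continuous.

\emph{Dependence on $g$.} The iteration shows that $v_g$ is nonincreasing in $g$. Let $g<g'$ and $y\le\tau$. If $J_g(y,\theta)>0$, then $\E B_\theta\le e^{\rho\tau}/g$. Hence
\[
v_g(y)-v_{g'}(y)\le\frac{g'-g}{g}e^{\rho\tau}+\rho\int_0^y(v_g-v_{g'}).
\]
By Gronwall's inequality, $v_g(\tau)$ is continuous in $g$. So $\rho v_g(\tau)-g$ is continuous and strictly decreasing in $g$. At $g=\lambda$ it has the sign of $v_\lambda(\tau)-1/d$. Writing $v=v_\lambda$, it remains to show that $\tau^*<\infty$ and that $v(\tau)>1/d$ for $\tau>\tau^*$.

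\emph{Finiteness.} If $\tau^*=\infty$, then $v$ increases to a limit $x\in[0,1/d]$. Taking $\theta=\infty$ and $y\to\infty$ in \eqref{eq:v} gives $x-(1-\lambda)-\rho x\ge0$. But this affine function of $x$ is negative at both $0$ and $1/d$.

\emph{Strict crossing.} Suppose that $v(\tau)=1/d$ for some $\tau>\tau^*$. Then $v=1/d$ on $[\tau^*,\tau]$. Since $\rho v\le\lambda$ up to $\tau^*$, we have $J_\lambda(\tau^*,\theta)\le F(\theta)$.

Choose $b\in(0,\tau-\tau^*]$ with $F(b)<1/(2d)$. Every $\theta$ with $J_\lambda(\tau^*,\theta)\ge1/(2d)$ exceeds $b$, and so has $\PP(B_\theta>b)\ge1/2$. For all such $\theta$,
\[
J_\lambda(\tau,\theta)-J_\lambda(\tau^*,\theta)\ge\frac\rho2\int_0^b\Big(\frac1d-v(\tau^*-s)\Big)ds .
\]
The right side is positive and does not depend on $\theta$. Taking the supremum gives $v(\tau)>v(\tau^*)$, a contradiction.\hfill$\blacksquare$

\subsection{The Potential Function}

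Fix $\tau$ and $g>0$. For $w\ge0$ define
\begin{equation}\label{eq:h}
V(w)=v_g(\tau-w),\qquad h'(w)=g-\rho V(w),\qquad h(w)=\int_0^wh'(s)\,ds .
\end{equation}
The function $h$ is Lipschitz. By Fubini's theorem, for $w\le\tau$,
\begin{equation}\label{eq:bell}
J_g(\tau-w,\theta)=F(\theta\wedge(\tau-w))-\E[h(w+B_\theta)-h(w)].
\end{equation}

\begin{lemma}\label{lem:drift}
Let $g>\Theta(\tau)$. Then $0\le h'\le g$, $h$ is convex, and for all $w\le\tau$ and $\theta\in\mathcal T$,
\begin{equation}\label{eq:pay}
\big[F(\theta\wedge(\tau-w))-V(w)\big]^+\le\E[h(w+B_\theta)-h(w)].
\end{equation}
Under an FCFS policy, put $\Delta_{ij}=[h(w_{ij}+B_{ij})-h(w_{ij})]\one\{w_{ij}\le\tau\}$. Then for each server $i$,
\begin{equation}\label{eq:drift}
\E\sum_{t_j\le t}\Delta_{ij}+\rho\,\E\int_0^tV(w_i(s))\,ds\le gt+o(t).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The function $V$ is nonnegative and nonincreasing, and $\rho V(0)\le g$. This gives the claims about $h$. The right side of \eqref{eq:pay} is therefore nonnegative, and \eqref{eq:pay} follows from \eqref{eq:bell} and $J_g\le v_g$.

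Consider the last request with $t_j\le t$ and $w_{ij}\le\tau$, if there is one. Its term $\Delta_{ij}$ is at most $gB_{ij}$. Each earlier term is at most the jump of $h(w_i)$ at the corresponding arrival. All jumps of $h(w_i)$ are upward, and between jumps it falls at rate $h'(w_i)\one\{w_i>0\}$. Just before the last request its value is at most $g\tau$. Hence
\[
\sum_{t_j\le t}\Delta_{ij}\le\int_0^th'(w_i(s))\,ds+g\tau+g\max_{t_j\le t}B_{ij}.
\]
We have $B_{ij}\le X_{ij}+c$ if $c<\infty$, and $B_{ij}\le X_{ij}$ otherwise. For every $u>0$,
\[
\max_{t_j\le t}X_{ij}\le u+\sum_{t_j\le t}(X_{ij}-u)^+ .
\]
Since $\E X<\infty$, the expected maximum is $o(t)$. Now use $h'+\rho V=g$.
\end{IEEEproof}

\begin{lemma}\label{lem:rule}
Let $0<g_0<\Theta(\tau)$. There is an FCFS rule, whose action depends only on the age of the read at the head of the queue, such that $\E K(T)\ge g_0T$ for all large $T$.
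\end{lemma}

\begin{IEEEproof}
Take $g\in(g_0,\Theta(\tau))$, so that $\rho V(0)>g$, and take $\eta>0$ with $g-\rho\eta>g_0$. Assign the value $J_g=0$ to a skip.

The level sets of $\lfloor2v_g/\eta\rfloor$ split $[0,\tau]$ into finitely many intervals. By right-continuity, each contains its left endpoint. On each interval, use an action whose value at the left endpoint is within $\eta/2$ of $v_g$. By \eqref{eq:mono}, its value is within $\eta$ of $v_g$ throughout the interval.

A read that finds workload $w$ reaches the head of the queue at age $w$. The rule applies the action chosen for $y=\tau-w$, and skips if $w>\tau$. Let $D$ be the sum of the jumps of $h(w(\cdot))$ in $[0,T]$. By \eqref{eq:bell} and the Poisson compensation formula,
\[
\E K(T)-\E D\ge\rho\,\E\int_0^TV(w(s))\,ds-\rho\eta T .
\]
Also
\[
D=h(w(T))+\int_0^Th'(w(s))\one\{w(s)>0\}\,ds,
\]
and $h\ge-\rho\tau e^{\rho\tau}$. Finally, $\rho V(w)+h'(w)\one\{w>0\}$ equals $g$ for $w>0$ and exceeds $g$ at $w=0$. Therefore $\E K(T)\ge(g-\rho\eta)T-\rho\tau e^{\rho\tau}$.
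\end{IEEEproof}

\section{The Lower Bound}

\subsection{Proof of Theorem~\ref{thm:conv}}

Fix $g>\Theta(\tau)$, and let $V$ and $h$ be as in \eqref{eq:h}. Realize $X_{ij}=F^{-1}(U_{ij})$ with independent uniform variables $U_{ij}$, so that $X_{ij}\le x$ exactly when $U_{ij}\le F(x)$. For request $j$, let $G_j$ be the set of servers that deliver a chunk on time, and let
\[
S_j=\{i:\ U_{ij}\le V(w_{ij})\}.
\]

\emph{Step 1: a cut.} Fix all arrival times, requested indices, variables $U_{ij}$ and scheduler randomness. These are independent of the files. If request $j$ is on time, its file is a function of $Y_{S_j}=(Y_i)_{i\in S_j}$ and of one chunk from each server in $G_j\setminus S_j$. Writing $\iota(f,S)=\mathsf I(A_f;Y_S)$, we get
\begin{equation}\label{eq:cut}
k\,\one\{j\text{ is on time}\}\le\iota(f_j,S_j)+|G_j\setminus S_j|.
\end{equation}

\emph{Step 2: the information in $S_j$.} The files are independent, so for every fixed set $S$,
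\[
\sum_{f=1}^I\iota(f,S)\le\mathsf I(A_1,\dots,A_I;Y_S)\le M|S|.
\]
Given $\mathcal F_{t_j-}$, the index $f_j$ is uniform and independent of $S_j$. Therefore
\begin{equation}\label{eq:info}
\E[\iota(f_j,S_j)\mid\mathcal F_{t_j-}]\le\frac MI\sum_iV(w_{ij}).
\end{equation}

\emph{Step 3: the chunks from outside $S_j$.} Fix $i$, and condition on $\mathcal F_{t_j-}$, $f_j$ and $(U_{i'j})_{i'\ne i}$. This determines the action of server $i$ and leaves $U_{ij}$ uniform. If the server skips, or if $w_{ij}>\tau$, then $i\notin G_j$. Otherwise $i\in G_j\setminus S_j$ requires
\[
V(w_{ij})<U_{ij}\le F(\theta_{ij}\wedge(\tau-w_{ij})).
\]
By \eqref{eq:pay}, the conditional probability of this event is at most the conditional mean of $\Delta_{ij}$. Hence
\begin{equation}\label{eq:out}
\E\big[\,|G_j\setminus S_j|\,\big|\,\mathcal F_{t_j-}\big]\le\sum_i\E[\Delta_{ij}\mid\mathcal F_{t_j-}].
\end{equation}

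\emph{Step 4: summation.} Insert \eqref{eq:info} and \eqref{eq:out} in \eqref{eq:cut}, and sum over $t_j\le t$. The process $w_i(s-)$ is predictable, and $(\lambda L/k)(M/I)=\rho$. The compensation formula and \eqref{eq:drift} give
\[
\lambda Lt\,(1-\ell_t(\tau))\le\sum_{i=1}^L\Big(\rho\,\E\int_0^tV(w_i(s))\,ds+\E\sum_{t_j\le t}\Delta_{ij}\Big)\le L\,(gt+o(t)).
\]
Let $t\to\infty$ and then $g\downarrow\Theta(\tau)$. Positivity for $\tau<\tau^*$ follows from Lemma~\ref{lem:v}.\hfill$\blacksquare$

\subsection{Proof of Remark~\ref{rem:multi}}

Let $C(w)=\E[h(w+X)-h(w)]$. It is nonnegative and nondecreasing by Lemma~\ref{lem:drift}. For $w=w_{ij}$, put $\pi=V(w)/F(\tau-w)$, with $0/0=0$. By \eqref{eq:bell}, $\pi\le1$.

Now put $i$ in $S_j$ if its first potential read takes at most $\tau-w$ and an independent coin of bias $\pi$ shows heads. This has probability $V(w)$, so \eqref{eq:info} is unchanged. In \eqref{eq:cut}, count all on-time chunks from servers outside $S_j$.

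If server $i$ delivers any chunk on time, then its first read is on time. Its chunks are therefore counted only if the coin shows tails. A read placed behind workload $w'\in[w,\tau]$ thus contributes, in expectation, at most
\[
(1-\pi)F(\tau-w')\le F(\tau-w)-V(w)\le C(w)\le C(w').
\]
This gives \eqref{eq:out} with one term $\Delta$ for each such read. The proof of \eqref{eq:drift} applies to these terms without change.\hfill$\blacksquare$

\section{The Matching Scheme}

\subsection{Proof of Theorem~\ref{thm:ach}}

By Lemmas~\ref{lem:v} and~\ref{lem:rule}, it suffices to prove the following.

\begin{lemma}\label{lem:net}
Let $g_0>\lambda$, and suppose that for arbitrarily large $T$ some rule has $\E K(T)\ge g_0T$. Then the conclusions of Theorem~\ref{thm:ach} hold for a causal policy, which is FCFS if the rules are.
\end{lemma}

\begin{IEEEproof}
We argue along an arbitrary sequence of systems in which $k$, $L/k$ and $M$ tend to infinity.

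\emph{Step 1: constants.} Choose $g_1\in(\lambda,g_0)$ and $d'\in(1,d)$ with $1/d'<g_1/\rho$. Put $n=\lfloor d'k\rfloor$. There is a $\delta>0$ such that $k/n+\delta\le g_1/\rho$ for large $k$.

If $c<\infty$, put $b=2(\tau+c)$ and $\beta=0$. If $c=\infty$, choose $b>\tau$ so large that
\[
\beta:=\rho\,\E(X+\tau-b)^+\le\epsilon\delta/2 .
\]
Then fix $T$ and a rule with $\E K(T)\ge g_1P$, where $P=T+b$. We may assume that the rule never starts a read after its deadline. These choices do not depend on the size of the system.

\emph{Step 2: placement.} Choose primes $p\to\infty$ with $p=o(L/k)$ and $p=o(M)$. Form $\lfloor L/(np)\rfloor$ blocks of $np$ servers, and leave the other servers unused. Label the servers of a block by a row $a\in\{1,\dots,n\}$ and a column in $\mathbb Z_p$. For $(x,y)\in\mathbb Z_p^2$, call the set
\[
\{(a,x+ay):1\le a\le n\}
\]
a \emph{group}. Each used server lies in $p$ groups. Two servers whose rows differ modulo $p$ share at most one group.

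Distribute the files as evenly as possible among the groups. Store each file on its group with an $(n,k)$ Reed--Solomon code. There are $(1+o(1))Lp/n$ groups and $M/p\to\infty$, so each group receives $(d'/d+o(1))M/p\le M/p$ files. Each server therefore holds at most $M$ chunks.

Each file is requested at rate $\rho/M$, so each group is requested at rate at most $\rho/p$. A request is offered to all servers of its group. Each server adds a private Poisson stream of dummy reads to bring its total offered rate to exactly $\rho$.

\emph{Step 3: frames.} A server in row $a$ divides time into frames of length $P$, starting at the times $aP/n+P\mathbb Z$. In each frame it runs a fresh copy of the rule on the reads offered in the first $T$ time units, and skips the others. It simulates the part of its first frame that precedes time zero with dummy reads.

If $c<\infty$, a read still running at time $T+\tau$ of the frame is aborted. The last $\tau+c$ time units of each frame are then free.

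If $c=\infty$, a server that is still busy when a frame begins skips that whole frame. This requires a read that was offered some time $u\ge b$ before the frame began and lasts longer than $u-\tau$. Its probability is at most $\rho\int_b^\infty\bar F(u-\tau)\,du=\beta$.

\emph{Step 4: the probability of lateness.} Add a tagged request to a given group at time $t\ge0$. Let $\xi_a$ indicate that the current copy of the rule at its server in row $a$ would complete the tagged read on time, ignoring any skipping of the frame. Let $\sigma_a$ indicate that this frame is skipped, so that $\E\sigma_a\le\beta$. Bars denote averages over the $n$ rows. The request is on time if $\bar\xi-\bar\sigma\ge k/n$.

We have $\E\xi_a=\phi(t-aP/n)$ for a fixed $P$-periodic function $\phi$ with values in $[0,1]$. By Mecke's formula for the Poisson process,
\[
\phi_0:=\frac1P\int_0^P\phi=\frac{\E K(T)}{\rho P}\ge\frac kn+\delta .
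\]
Put $\phi_n(t)=\E\bar\xi=\frac1n\sum_a\phi(t-aP/n)$. Then $\phi_n\to\phi_0$ in $L^1[0,P]$. Indeed, such Riemann sums converge uniformly for continuous periodic functions, these functions are dense in $L^1$, and averaging translates is an $L^1$ contraction.

Define $\xi'_a$ like $\xi_a$, but after deleting all other requests of the tagged group. The vectors $\xi$ and $\xi'$ agree unless such a request arrives in $[t-P,t+P]$, which has probability at most $2P\rho/p$. If $a\not\equiv a'\pmod p$, then $\xi'_a$ and $\xi'_{a'}$ depend on disjoint sets of groups, read times and private randomness, so they are independent. Hence the average of the $\xi'_a$ has variance at most $1/p+1/n$, and
\[
\E|\bar\xi-\phi_n(t)|\le4P\rho/p+\sqrt{1/p+1/n}.
\]

Lateness implies $|\bar\xi-\phi_0|+\bar\sigma\ge\delta$. By Markov's inequality, the tagged request is late with probability at most
\[
e(t)=\frac1\delta\Big(|\phi_n(t)-\phi_0|+\frac{4P\rho}p+\sqrt{\frac1p+\frac1n}+\beta\Big).
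\]
This bound is $P$-periodic and is the same for all groups. Its average over a period is $\beta/\delta+o(1)$. Mecke's formula now gives $\limsup_t\ell_t(\tau)\le\beta/\delta+o(1)$, which is at most $\epsilon$ in large systems.

\emph{Step 5: late requests when $c<\infty$.} At its deadline, a late request joins a first-in-first-out backlog at each of its $n$ servers. A server uses the free slot at the end of each frame to attempt one read from its backlog, with timeout $\tau$. The attempt succeeds with probability $q=F(\tau)>0$, and the entry leaves on success. These attempts do not affect which requests are late.

Fix a server. Let $N_m$ count the entries that arrive between the starts of slots $m-1$ and $m$. Let $Z_m$ count the entries that are present at the start of slot $m$ and remain after it. Then
\[
Z_m=(Z_{m-1}+N_m-\chi_m)^+,
\]
where the $\chi_m$ are i.i.d.\ Bernoulli$(q)$ variables, independent of $(N_m)$. The estimates below are uniform in $m$ and in the server.

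Since $\beta=0$, Step 4 gives $\E N_m\le\rho\int_0^Pe(t)\,dt\to0$. Also $N_m$ is bounded by a Poisson variable of mean $\rho P$. By the Cauchy--Schwarz inequality, $\E e^{4N_m}\to1$, and hence $\E N_m^2\to0$.

The variable $N_m$ depends only on the arrivals in an interval of length $3P$, their read times, and the private randomness of the frames that begin in this interval. The interval shifts by $P$ when $m$ increases by one. So the $N_m$ in each residue class modulo $4$ are independent. By H\"older's inequality, for any $r$ consecutive indices,
\[
\E\exp\sum_m(N_m-\chi_m)\le(1-q+q/e)^r\prod_m\big(\E e^{4N_m}\big)^{1/4}\le\gamma^r
\]
in large systems, for a fixed $\gamma<1$. Since $Z_m$ is the maximum over $r\ge0$ of the sum of the last $r$ increments, $\E e^{Z_m}\le1/(1-\gamma)$. In particular, $\E Z_m^2$ is bounded.

Given $Z_{m-1}$ and $N_m$, an entry counted in $N_m$ needs at most $(Z_{m-1}+N_m)/q$ slots on average. An entry that needs $\nu$ slots stays for at most $2\nu P$. So the expected total stay of these entries is at most
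\[
\frac{2P}q\,\E[N_m(Z_{m-1}+N_m)]=o(1),
\]
again by the Cauchy--Schwarz inequality.

A late request is complete once $k$ of its $n$ entries have left. The $k$-th smallest of $n$ stays is at most their sum divided by $n-k+1\ge(d'-1)k$. Sum over the servers and frames, and divide by the number of requests. The mean latency is at most
\[
\tau+\frac{k}{\lambda L}\cdot\frac{L\cdot o(1)}{P\,(d'-1)k}=\tau+o(1).
\]
\end{IEEEproof}

\section{Explicit Thresholds}

\subsection{Proof of Theorem~\ref{thm:explicit}}

Write $v=v_\lambda$ and $\psi=1-\lambda-\kappa\bar F$. We first show that
\begin{equation}\label{eq:lin}
v(y)=\Big[\psi(y)+\rho\int_0^y\bar F(s)v(y-s)\,ds\Big]^+,\qquad0\le y\le\tau^*.
\end{equation}
If $c=\infty$, this is \eqref{eq:v}. So consider case (b) with $c<\infty$. Put $\mu=1/(1-x_0)\ge1$ and $u(s)=\lambda-\rho v(y-s)$, which lies in $[0,\lambda]$ for $s>0$. Then
\[
J_\lambda(y,\theta)=F(\theta\wedge y)-\int_0^\theta\bar F(s)u(s)\,ds-\bar F(\theta)\int_\theta^{\theta+c}u(s)\,ds .
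\]
This is nonpositive if $\theta\wedge y\le x_0$. Since $\kappa\ge1-\lambda$, both sides of \eqref{eq:lin} vanish for $y\le x_0$.

For $x_0<\theta<y$, the function $J_\lambda(y,\cdot)$ is absolutely continuous, with derivative
\[
\bar F(\theta)\Big(\mu+\mu\int_\theta^{\theta+c}u(s)\,ds-u(\theta+c)\Big)>0
\]
almost everywhere. So only timeouts $\theta\ge y$ matter. For these, $\PP(B_\theta>s)=\bar F(s)$ when $s<y$, and $\E B_\theta=1-(1-x_0-c)\bar F(\theta)$. The minimum of $\E B_\theta$ over $\theta\ge y$ is $1-(1-x_0-c)^+\bar F(y)$. This gives \eqref{eq:lin}.

Let $\tilde v(y)$ be the series in \eqref{eq:series}, with $y$ in place of $\tau$. It converges because $\PP(R_1+\dots+R_m\le y)\le y^m/m!$ and $\psi\le0$ on negative arguments. It satisfies
\[
\tilde v(y)=\psi(y)^++\rho\int_0^y\bar F(s)\tilde v(y-s)\,ds .
\]
Since $\psi$ is nondecreasing, $\tilde v$ vanishes on $[0,y]$ whenever $\psi(y)<0$. Hence $\tilde v$ also solves \eqref{eq:lin}. By Gronwall's inequality, $\tilde v=v$ on $[0,\tau^*]$, so $\tilde v$ first reaches or exceeds $1/d$ at $\tau^*$.

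In case (a), the same argument with $\psi=F-g$ shows that $v_g$ vanishes wherever $F<g$. Thus $J_g(y,\infty)\ge0$ exactly when $F(y)\ge g$. The stated rule therefore attains $v_g$, and it can be used in the proof of Lemma~\ref{lem:rule} with any $g_0\in(\lambda,g)$.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:exp}}

Here $\kappa=1-\lambda+\lambda\min(c,1)$, and $\psi$ changes sign at $y_0=\log(\kappa/(1-\lambda))$. So $\tilde v=0$ up to $y_0$. Differentiating its equation gives $\tilde v'=1-\lambda+(\rho-1)\tilde v$ beyond $y_0$. Hence
\[
\tilde v(y)=(1-\lambda)\,\frac{e^{(\rho-1)(y-y_0)}-1}{\rho-1},\qquad y\ge y_0,
\]
read as $(1-\lambda)(y-y_0)$ if $\rho=1$. Solving $\tilde v(y)=1/d$ gives the formula.\hfill$\blacksquare$

\section{General Policies}

\subsection{Proof of Theorem~\ref{thm:general}}

(a) Under a separate code, an on-time request needs at least $k$ on-time reads from servers that hold a chunk of its file. Requests for the files held by server $i$ form a Poisson process of rate at most $\rho$.

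An isolated server can imitate server $i$. It thins its arrivals to this rate, simulates the rest of the network and all arrivals after time $t$ with private randomness, and idles whenever server $i$ would do other work. This is a rule. Summing over the servers gives
\[
\lambda Lt\,(1-\ell_t(\tau))\le L\sup_{\text{rules}}\E K(t),
\]
which proves (a).

(b) This is Lemma~\ref{lem:net}.

(c) Lemma~\ref{lem:rule} gives $\Theta^\circ\ge\Theta$. For $g>\Theta(\tau)$, apply \eqref{eq:pay} and \eqref{eq:drift} to one server with arrival rate $\rho$. They show that an FCFS rule has $\E K(T)\le gT+o(T)$. It therefore suffices to exhibit an FCFS rule that maximizes $\E K(T)$.

Let $X$ be exponential and $c=0$. By memorylessness, any rule can be driven by a unit-rate Poisson clock whose ticks complete the read in service. Its on-time completions match arrivals $s$ to distinct ticks in $[s,s+\tau]$. These windows have equal length, so the matching can be rearranged to preserve order.

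Consider the greedy matching that gives each tick to the oldest unserved read whose window is open (compare \cite{glover}). By induction on $r$, its $r$-th pair uses an arrival and a tick no later than those of the $r$-th pair of any order-preserving matching. It is therefore a maximum matching. It is produced by the FCFS rule that abandons each read at its deadline.

Let $X\equiv1$. The on-time reads of any schedule can likewise be put in order of arrival. Consider the FCFS rule that accepts a read exactly when it will finish on time. By induction on $r$, its $r$-th accepted read arrives and finishes no later than the $r$-th read of any such schedule. So this rule maximizes $K(T)$ on every sample path.

The last assertion of (c) follows from (a), (b) and Lemma~\ref{lem:v}.\hfill$\blacksquare$

\end{document}
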